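# Branch and Bound with Symmetric Inequalities Takes Exponential Time on Random, Nearly Symmetric Traveling Salesman Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the asymmetric traveling salesman problem with costs $c_{ij}=s_{ij}(1+\varepsilon a_{ij})$. Here $s$ is a symmetric matrix with independent uniform or exponential entries, and the $a_{ij}$ are independent samples from a nonconstant law on $[0,1]$. For every sufficiently small fixed $\varepsilon>0$, the following holds with probability tending to 1 as the number $n$ of cities grows. The linear relaxation containing all valid symmetric inequalities, and all valid inequalities on at most $\log n/(40\log\log n)$ cities, misses the optimum by a constant fraction. The gap survives every division of the tours into at most $\exp(\gamma n)$ subproblems, for a constant $\gamma>0$, even if each subproblem deletes all its unused arcs and adds all symmetric inequalities valid for its own tours. Thus branch and bound needs exponentially many subproblems when its bounds come from subtour, 2-matching or comb inequalities, or from the restricted Lagrangean procedures of Balas and Christofides. By contrast, simple relaxations are known to be asymptotically exact both for independent asymmetric costs and for $\varepsilon=0$.

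## 1. Outline of the Approach

Let $N=\{1,\dots,n\}$, and let each arc $(i,j)$, $i\ne j$, have a cost $c_{ij}$. The traveling salesman problem (TSP) asks for the minimum $v(TSP)$ of

$$cx=\sum_i\sum_j c_{ij}x_{ij} \tag{1}$$

over the incidence vectors of directed tours. Minimizing (1) subject only to

$$\sum_j x_{ij}=\sum_j x_{ji}=1\quad(i\in N),\qquad x\ge0 \tag{2}$$

is the assignment problem (AP).

Balas and Christofides [2] strengthened AP by attaching multipliers to subtour inequalities, and observed very small search trees on random asymmetric costs. For symmetric costs they proposed to start from the 2-matching problem instead. Both choices have theoretical support. For independent uniform arc costs, AP is asymptotically exact [11], and a recent preprint gives an exact algorithm with polynomial expected time [4]. For independent uniform edge costs, the 2-matching bound is asymptotically exact [8], and the optimum tends to about 2.04 [14].

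This leaves the costs in between, where the two directions of an edge cost nearly the same. One might expect the inequalities that succeed at the two ends to succeed there too. We show that they fail.

Let the edge costs $s_{ij}=s_{ji}$ be independent, and either all uniform on $[0,1]$ or all exponential with mean 1. Independently, let the $a_{ij}$, $i\ne j$, be independent samples from a fixed nonconstant law on $[0,1]$ with mean $\bar a$. Put

$$c_{ij}=s_{ij}(1+\varepsilon a_{ij}). \tag{3}$$

A linear inequality is *symmetric* if it gives $x_{ij}$ and $x_{ji}$ the same coefficient for all $i,j$. Let $k_n=\lfloor\log n/(40\log\log n)\rfloor$. For a nonempty set $S$ of tours, let $B(S)$ be the minimum of (1) subject to (2) and

(a) $x_{ij}=0$ for every arc that belongs to no tour of $S$;

(b) every symmetric inequality satisfied by all tours of $S$;

(c) every inequality, satisfied by all tours, whose nonzero coefficients lie on arcs within a set of at most $k_n$ cities.

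Family (b) contains the subtour, 2-matching and comb inequalities, and every other facet inequality of the symmetric TSP. So $B(S)$ dominates the Held–Karp bound of the subproblem, and it is exact when $\varepsilon=0$.

We write *whp* for "with probability tending to 1 as $n\to\infty$".

**Theorem.** *Fix the law of the $a_{ij}$ and a number $A>0$. There is $\varepsilon_0>0$ such that for each fixed $\varepsilon\in(0,\varepsilon_0)$ there is $\gamma>0$ with the following property. Whp, all families of nonempty sets $S_1,\dots,S_p$ that together contain every tour, with $p\le\exp(\gamma n)$, satisfy*

$$\min_i B(S_i)<v(TSP)-A\varepsilon^{3/2}. \tag{4}$$

Since $v(TSP)$ is bounded whp, the case $p=1$ gives a constant relative gap. The sets $S_i$ may depend arbitrarily on the costs. Thus the Theorem restricts the bounds that an algorithm uses, but allows any way of dividing the tours.

The closest earlier results concern random points in the Euclidean cube. Frieze and Pegden [9] proved a constant gap for the Held–Karp bound there, and a lower bound $\exp(\Omega(n/\log^6n))$ for branching on edges. Pegden and Sevekari [12] added comb inequalities of bounded size. Those gaps come from small geometric configurations, and (b) would close them. In view of (c), the present gap has no such local cause. Worst-case bounds for general disjunctions appear in [5].

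The proof has three parts. Put $T=\sqrt\varepsilon$.

First, a tour gains little from the asymmetry. A hamiltonian cycle has only two orientations, so a gain must come from a choice among many nearly optimal cycles. We bound their entropy by $O(T^2n)$, and hence the gain by $O(T^3)$ (section 3). This is the cubic scaling predicted by Aldous and Percus [1], of which we prove the part we need.

Second, a fractional solution gains more. The average of two suitable cycles contains on the order of $Tn$ long segments. Weight can be shifted between their two directions without changing any sum $x_{ij}+x_{ji}$. This gains an arbitrarily large multiple of $T^3$ (section 4).

Third, we construct a large family of cheap tours in which every part that is not exponentially small has nearly this average (section 5). Section 2 collects the tools, and section 6 treats the branching rules of [2].

## 2. Completing Paths to Tours

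Until section 5.3 the $s_{ij}$ are exponential and are **rescaled to have mean $n$**. The gap to be proved is then $AT^3n$.

We write $X$ for a directed tour and $F$ for an undirected hamiltonian cycle. Put

$$Z=\min_F s(F),\qquad z=\mathbb EZ,\qquad M=\log^4n,\qquad \hat s_e=\min(s_e,M).$$

Let $G(D)$ be the graph of edges with $s_e\le D$. The letter $C$ denotes absolute constants that may change from line to line. Terms $o(\cdot)$ refer to $n\to\infty$ with all other parameters fixed, and $n$ is always large.

**2.1. The graph of cheap edges.** Call a node *cyclic* if it lies in a connected subgraph of $G(M)$ that has at most $k_n$ nodes and contains a cycle.

**Proposition 1.** *(i) The number of cyclic nodes, and the maximum number of node-disjoint cycles in $G(M)$, both have expectation $o(n)$.*

*(ii) For fixed $D,\eta>0$ there is $\delta\in(0,1)$ such that whp every set of $w\le\delta n$ nodes spans at most $(1+\eta)w$ edges of $G(D)$.*

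*Proof.* (i) A cyclic node starts a path with $j\le k_n$ nodes whose last node has an additional edge to an earlier one. The expected number of these configurations is at most $\sum_{j\le k_n}jM^j\le k_n^2n^{1/10}$. In a family of disjoint cycles, at most $n/k_n$ are longer than $k_n$, and each of the others contains a cyclic node.

(ii) For small $\delta$, the expected number of violating sets is at most
$$\sum_{1\le w\le\delta n}(3n/w)^w(2Dw/n)^{(1+\eta)w}=o(1).\qquad\|$$

**2.2. Patching.** We use the following results of Frankston, Kahn, Narayanan and Park [7, Theorems 1.6 and 1.7], with exponential weights as noted there. Let $Y$ be a random set of at most $\ell$ edges such that $\Pr(J\subseteq Y)\le q^{|J|}$ for every edge set $J$. Give the edges independent exponential weights of mean $n$.

- The least weight of a set in the support of $Y$ has expectation at most $C\ell qn$. It is also at most $C\ell qn$ with probability tending to 1 as $\ell\to\infty$.
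- If $\ell\to\infty$ and $q\log\ell\to0$, then with probability tending to 1 some set in the support has all its weights at most $Cqn\log\ell$.

A *path cover* is a set of arcs forming node-disjoint directed paths that cover $N$. Single nodes count as paths. As in [8], we complete path covers using independent extra costs.

**Proposition 2.** *Let $P$ be a fixed path cover with at most $k$ paths, and let the $t_e$ be independent exponentials of mean $n$.*

*(i) $\mathbb E\min_X t(X\setminus P)\le C\sqrt{kn}$. In particular, $z\le Cn$.*

*(ii) Let $k=\lceil\theta n\rceil$ with $\theta\in(0,1/10)$ fixed. Whp, uniformly in $P$, some tour $X$ has $|X\setminus P|\le5\theta n$, $t(X\setminus P)\le C\sqrt\theta\,n$, and $t_e\le2\log^3n$ on $X\setminus P$.*

*Proof.* For $k>n/9$, apply the cited result to a uniformly random hamiltonian cycle, with $q=C/n$.

Otherwise, cut $P$ into exactly $k$ paths and put $h=\lfloor n/(9k)\rfloor$. Since $(n-k)/(3h)-k\ge k$, the paths contain $k$ arc-disjoint blocks of $3h$ consecutive arcs. Delete a uniformly random arc from each third of each block. This leaves $4k$ paths. Of these, $2k$ are *inner*, meaning that they lie between two deleted arcs of one block. Join the paths in a uniformly random cyclic order that alternates between inner paths and the others. Let $Y$ be the set of $4k$ joining edges.

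Fix a set $J$ of $j$ edges. There are $4^j$ ways to specify for each edge its direction and the end that lies on an inner path. Each specification requires at least $j/2$ particular arcs to be deleted, which has probability at most $h^{-j/2}$. Given the deletions, it prescribes $j$ successions in the cyclic order. This has probability at most $(3/k)^j$, because the order consists of a uniform bijection from the inner paths to the others and a uniform cyclic order of the resulting $2k$ pairs. We may therefore take
$$q=\frac{12}{k\sqrt h}\le\frac C{\sqrt{kn}},$$
and (i) follows.

For (ii), write $t=\min(2t',2t'')$, with $t',t''$ independent copies of $t$. Whp the construction gives a tour with $t'(Y)\le C\sqrt\theta\,n$. Remove its joining arcs with $t'_e>\log^3n$. If there are any, we get a path cover with at most $k'=\lceil Cn/\log^3n\rceil$ paths. Repeat the construction with $k'$, and apply the second cited statement to $t''$. Whp this adds at most $4k'$ arcs, each with $t''_e\le C\log^{5/2}n$. Their total weight is $o(n)$. ∥

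**2.3. Concentration.** Suppose $V$ is the minimum of a fixed finite family of functions. Suppose each function depends on the data $(s_{ij},a_{ij},a_{ji})$ of at most $2n$ edges, and changes by at most $2M$ when the data of one edge change. Resampling an edge can increase $V$ only if the minimizing function depends on that edge. The Efron–Stein inequality therefore gives

$$\operatorname{Var}V\le8nM^2=o(n^2). \tag{5}$$

**Proposition 3.** *Let $0\le\varepsilon\le1$ and $1\le k=o(n)$. Let $\hat v$ be the least cost of a path cover with at most $k$ paths, under the costs $\hat s_{ij}(1+\varepsilon a_{ij})$. Whp both $v(TSP)$ and $\hat v$ equal $\mathbb Ev(TSP)+o(n)$. In particular, $Z=z+o(n)$ whp.*

*Proof.* We have $\hat v\le v(TSP)$, and (5) applies to $\hat v$. So it suffices to show that the expectations differ by $o(n)$.

From an optimal path cover, remove the arcs with $s_e>M$. There are at most $\hat v/M$ of them. The result has $k'$ paths, with $\mathbb Ek'=o(n)$, and its cost under (3) is at most $\hat v$.

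Let $t$ be an independent copy of $s$, and fix $\kappa>0$. The array $\min(s,t/\kappa)$ has the law of $s/(1+\kappa)$. Proposition 2(i) gives
$$\frac{\mathbb Ev(TSP)}{1+\kappa}\le\mathbb E\hat v+\frac C\kappa\sqrt{n\,\mathbb Ek'}.$$
Divide by $n$, let $n\to\infty$, and then let $\kappa\to0$. ∥

**2.4. Expensive edges.** The next proposition limits the expensive edges of a nearly optimal cycle. It uses expansion and augmenting paths, in the manner of [10].

**Proposition 4.** *There is an absolute constant $C$ such that, with $b_j=C(n/j)^{1/4}$, whp the following holds for all $F$ and all $k\le n$. The $k$ most expensive edges of $F$ have total cost at most*
$$s(F)-Z+b_1+\dots+b_k+o(n).$$

*Proof.* Direct every edge by a fair coin, and let $D_1$ be a large absolute constant. We claim that whp, for each integer $D\in[D_1,\log n]$, every set $U$ of size $u\in[n/D^4,n/\sqrt D]$ has at least $\frac23\sqrt D\,u$ out-neighbors in the directed $G(D)$, and as many in-neighbors.

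Indeed, suppose all out-neighbors lie in a given set $W$ of size $\lfloor\frac23\sqrt D\,u\rfloor$. Then at least $un/4$ possible arcs are absent, which has probability at most $\exp(-Du/12)$. There are at most $(3D^4)^{\sqrt Du}$ pairs $(U,W)$. A union bound over these and over $u,D$ proves the claim, and in-neighbors are treated in the same way.

Consider a partial assignment with $n-j$ arcs, no two of them opposite, where $j\ge n/\log n$. Take $D=\lceil D_1(n/j)^{1/4}\rceil$. Allow only those arcs of the directed $G(D)$ whose edges the partial assignment does not use. This removes at most $2u$ neighbors, so sets in the above range still expand by a factor $0.6\sqrt D$.

Grow alternating paths from the $j$ free rows, passing to a subset of size $\lfloor n/\sqrt D\rfloor$ when necessary. Within ten steps they reach a free column or more than $n/2$ assigned arcs. The corresponding statement holds backwards from the free columns. Hence there is an augmenting path with at most 20 new arcs. Augmentation costs at most $20D\le b_j$ and creates no opposite arcs.

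Now orient $F$, delete its $k$ most expensive arcs, and augment until fewer than $n/\log n$ rows are free. It remains to see that the result costs at least $Z-o(n)$. If it costs at most $Z$, then at most $Z/M$ of its cycles leave $G(M)$. By Proposition 1(i), it has $o(n)$ cycles in all. Deleting an arc from each gives a path cover with $o(n)$ paths, and Proposition 3 with $\varepsilon=0$ applies. ∥

## 3. Bounding the Optimal Tour from Below

**3.1. Near ties at one node.** A *pattern* at node $i$ is a pair of edges at $i$. Estimates for a near tie between two solutions are familiar; see, for example, [3]. We need a second-order estimate for a near tie among three patterns.

**Proposition 5.** *Give each pattern $I$ at node $i$ the value $E_I=s(I)+h_I$, where the $h_I$ are fixed real numbers. For $u\ge0$, let $\nu(u)$ be the number of patterns whose value is within $u$ of the minimum. Then*
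$$\mathbb E(\nu(u)-2)^+\le2(\cosh u-1).$$

*Proof.* For real $u$, call $I$ *$u$-stable* if $E_I\le E_J+u|J\setminus I|$ for every pattern $J$. Let $g_I(u)$ be the probability of this event. Then $\sum_Ig_I(0)=1$.

The event is a convex set in the variables $(s,u)$, and the density of $s$ is log-concave. By Prékopa's theorem that marginals of log-concave functions are log-concave [13], $g_I$ is log-concave.

For $u\ge0$, condition on all $n-3$ edges at $i$ outside $I$ costing at least $u$. By the lack of memory of the exponential law,
$$g_I(0)\le g_I(u)\le\exp(u)\,g_I(0).$$
If $g_I(0)=0$, then $g_I$ vanishes identically. Otherwise $\log g_I$ has a right derivative $\lambda\in[0,1]$ at 0, and concavity gives $g_I(\pm u)\le g_I(0)\exp(\pm\lambda u)$. In either case,

$$g_I(u)+g_I(-u)\le2g_I(0)\cosh u. \tag{6}$$

Let $\nu^+$ and $\nu^-$ count the $u$-stable and the $(-u)$-stable patterns. Clearly $\nu^+\ge\nu(u)\ge1$.

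We claim that $\nu^++\nu^-\ge2$. Let $I$ have minimum value, and suppose it is not $(-u)$-stable. Then a pattern $J$ minimizing $E_J-u|J\setminus I|$ differs from $I$. For every $J'$,
$$E_J\le E_{J'}+u(|J\setminus I|-|J'\setminus I|)\le E_{J'}+u|J'\setminus J|.$$
So $I$ and $J$ are both $u$-stable, which proves the claim.

It follows that $(\nu(u)-2)^+\le\nu^++\nu^--2$. Take expectations and sum (6) over $I$. ∥

**3.2. The entropy of nearly optimal cycles.** Define
$$\Lambda_T=\log\sum_F\exp\Big(-\frac{s(F)-Z}T\Big),\qquad \mu_T(F)=\exp\Big(-\frac{s(F)-Z}T-\Lambda_T\Big).$$
Thus $\mu_T$ is a probability distribution on hamiltonian cycles. When $F$ is drawn from it, expectations include both $s$ and $F$.

**Proposition 6.** *For fixed $T\in(0,1/4]$ and $F$ drawn from $\mu_T$,*
$$\mathbb E\Lambda_T\le23T^2n,\qquad\mathbb E(s(F)-Z)\le23T^3n.$$

*Proof.* Given $s$, the entropy of $\mu_T$ is
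$$H=\Lambda_T+\frac1T\sum_F\mu_T(F)(s(F)-Z).$$
Both terms are nonnegative, so it suffices to prove $\mathbb EH\le22T^2n+o(n)$. We describe $F$ in three stages.

*Stage 1.* Order the patterns at $i$ by their probabilities $\pi_1\ge\pi_2\ge\cdots$ under $\mu_T$. Let $Y_i$ be the pattern of $F$ at $i$ if its rank is at least 3, and a blank otherwise.

The probability of a pattern $I$ is proportional to $\exp(-(s(I)+h_I)/T)$, where $h_I$ depends only on edges not at $i$. Condition on those edges. If $\Delta_j$ is the excess of the $j$th value over the minimum, then $\pi_j\le\exp(-\Delta_j/T)$. Proposition 5 gives
$$\mathbb E\sum_{j\ge3}\sqrt{\pi_j}\le\int_0^\infty\frac{\exp(-u/2T)}{2T}\,2(\cosh u-1)\,du=\frac{8T^2}{1-4T^2}\le11T^2.$$
The entropy of $Y_i$ is at most $\sum_{j\ge3}(\pi_j\log(1/\pi_j)+\pi_j)\le2\sum_{j\ge3}\sqrt{\pi_j}$. Hence all the $Y_i$ together have expected entropy at most $22T^2n$.

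*Stage 2.* List the edges of $F$ outside $G(M)$. Given $s$, their mean number is at most $(Z+TH)/M$, and $H\le n\log n$. The expected entropy of the list is at most
$$\log(n+1)+2\log n\cdot\frac{z+n\log n}M=o(n).$$

*Stage 3.* Consider the cycles consistent with the first two stages. At each node they show at most two patterns. Let $\Gamma\subseteq G(M)$ consist of the edges that lie in some but not all of these cycles.

At a node showing two patterns, the edges of $\Gamma$ form their symmetric difference, so there are at least two of them. The symmetric difference of two consistent cycles contains all or none of these edges. It is therefore a union of components of $\Gamma$.

Each component has minimum degree at least 2 and so contains a cycle. The remaining entropy is thus at most $\log2$ times the maximum number of disjoint cycles in $G(M)$. By Proposition 1(i), its expectation is $o(n)$. ∥

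**3.3. The gain of a tour.** From here through section 5, $T=\sqrt\varepsilon\le1/8$.

**Proposition 7.** *There is an absolute constant $C_1$ such that whp*

$$v(TSP)\ge(1+\varepsilon\bar a)z-C_1T^3n. \tag{7}$$

*Proof.* For $u\ge0$, let $\varphi(u)=T\log\mathbb E\exp(-Tu(a_{12}-\bar a))$. This function is convex, with $0\le\varphi'\le T^2$. Hoeffding's lemma gives $\varphi(u)\le T^3u^2/8$.

Write $\Delta(F)=s(F)-Z$. By Proposition 4, whp the edge costs of every $F$ are weakly majorized by $(b_1+\Delta(F)+o(n),b_2,\dots,b_n)$. Since $\varphi$ is convex and nondecreasing, and $\sum b_j^2\le Cn$,
$$\sum_{e\in F}\varphi(s_e)\le CT^3n+T^2\Delta(F).$$
Taking the expectation over $a$ alone, we obtain
$$\begin{aligned}
\mathbb E_a\sum_X\exp(-c(X)/T)&=2\sum_F\exp\Big(-\frac{(1+\varepsilon\bar a)s(F)-\sum_{e\in F}\varphi(s_e)}T\Big)\\
&\le2\exp\Big(-\frac{(1+\varepsilon\bar a)Z}T+CT^2n+\Lambda_{2T}\Big).
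\end{aligned}$$

By Proposition 6, $\Lambda_{2T}\le184T^2n$ with probability at least $1/2$. Markov's inequality in $a$ now shows that $v(TSP)\ge(1+\varepsilon\bar a)Z-CT^3n$ with probability at least $1/4-o(1)$. By Proposition 3, both $v(TSP)$ and $Z$ are within $o(n)$ of their means whp. This gives (7). ∥

## 4. Finding Two Cycles and a Circulation

Given $s$, draw $F$ and $F'$ independently from $\mu_T$. Call the edges of $F'\setminus F$ *chords*. Let $r$ be their number and $d_i$ their number at node $i$. Neither quantity changes if $F$ and $F'$ are exchanged.

By Propositions 2 and 6, $\mathbb Es(F)\le C_0n$ for an absolute constant $C_0\ge1$. Put $\rho=1/(6C_0)$ and $\sigma=\rho/20$.

**4.1. The number of chords.**

**Proposition 8.** *(i) If $g(F)\ge0$ is bounded and depends only on $F$ and the costs of its edges, then $\mathbb E[g(F)d_i]\le T\,\mathbb Eg(F)$.*

*(ii) $\mathbb Er\ge\rho Tn$.*

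*Proof.* For a bounded Lipschitz function $\psi$, integration by parts gives

$$\mathbb E\psi'(s_e)=\frac{\mathbb E\psi(s_e)-\psi(0)}n. \tag{8}$$

Let $\pi_e=\mu_T(e\in F)$.

(i) Fix a cycle $F_0$ and an edge $e\notin F_0$. As a function of $s_e$, the quantity $\psi=g(F_0)\mu_T(F_0)$ has derivative $\psi\pi_e/T$. So (8) gives $\mathbb E[\psi\pi_e]\le(T/n)\mathbb E\psi$. Sum over the edges $e\notin F_0$ at $i$, and then over $F_0$.

(ii) Apply (8) to $\psi=\min(s_e,3C_0)\pi_e$, using $\partial\pi_e/\partial s_e=-\pi_e(1-\pi_e)/T$. Summing over $e$,
$$\frac1T\,\mathbb E\sum_e\min(s_e,3C_0)\pi_e(1-\pi_e)\ge\mathbb E|\{e\in F:s_e<3C_0\}|-C_0\ge\frac n2.$$
Since $\mathbb Er=\mathbb E\sum_e\pi_e(1-\pi_e)$, the claim follows. ∥

**4.2. Separating the chords.** Fix an integer $L\ge2$, and let $m=\lceil\rho Tn/30\rceil$. A *frame* consists of two hamiltonian cycles $F,F'$ and $m$ chords whose $2m$ ends are pairwise at distance at least $L$ along $F$. These ends cut $F$ into $2m$ *segments*. A segment is *weak* if fewer than $L/2$ of its edges cost at least $\sigma$.

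**Proposition 9.** *There is an absolute constant $C_2$ with the following property. For each $L$, and each fixed $T$ sufficiently small in terms of $L$, whp there is a frame with $o(n)$ weak segments and*
$$\hat s(F),\ \hat s(F')\le z+C_2T^3n.$$

*Proof.* We first show that the random pair $F,F'$ supplies a frame with probability bounded away from zero. Put
$$D=160LC_0/\rho,\qquad\eta=1/(16L),\qquad z'=z+(1+120/\rho)T^3n,$$
and take $\delta$ from Proposition 1(ii). It depends only on $L$.

Consider the $2L$ edges of $F$ nearest to $i$, with $L$ on each side. Let $\alpha_i(F)$ be the number of them that cost more than $D$. Let $\beta_i(F)=1$ if more than $L/2$ of them cost less than $\sigma$, and $\beta_i(F)=0$ otherwise. Then
$$\sum_i\alpha_i(F)\le2Ls(F)/D,\qquad\sum_i\beta_i(F)\le4|\{e:s_e<\sigma\}|.$$
Define
$$b=\sum_id_i(\alpha_i(F)+\alpha_i(F')),\qquad b'=\sum_id_i\beta_i(F).$$
Proposition 8(i) gives

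$$8\,\mathbb Eb\le\rho Tn/5,\qquad2\,\mathbb Eb'\le\rho Tn/5. \tag{9}$$

Call a chord *sound* if $\beta_i(F)=0$ at both its ends. At most $b'$ chords are not sound. Call the pair $F,F'$ *good* if $m$ sound chords form a frame with it. Such a frame has no weak segment.

Assume that $s(F),s(F')\le z'$, that the conclusion of Proposition 1(ii) holds, and that $G(M)$ has only $o(n)$ disjoint cycles. We claim that a pair which is not good satisfies

$$r\le6m+8b+2b'. \tag{10}$$

*Case 1: $0<2Lr\le\delta n$.* Mark the ends of all chords. Whenever two consecutive marked nodes on $F$ are at distance less than $L$, connect them by the intervening part of $F$. This groups the marked nodes into $q$ paths, called *clusters*, on $w\le2Lr$ nodes in all.

The clusters and the chords together have $w-q+r$ edges, of which at most $b$ lie outside $G(D)$. By Proposition 1(ii),
$$r-q\le b+\eta w\le b+r/8.$$

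Each of the $r$ edges of $F\setminus F'$ lies in a cluster, and each cluster contains at least one. A cluster containing $j$ of these edges contains $2j$ chord ends, counted with multiplicity. Hence the clusters with $j\ge2$ contain at most $4(r-q)$ chord ends.

It follows that at least $r/2-4b-b'$ sound chords have both ends in clusters with $j=1$. The two marked nodes of such a cluster are adjacent in $F$, so each of these chords joins two different clusters. Each such cluster meets only two chords. We can therefore choose a third of these chords with all their ends in different clusters, and so at mutual distance at least $L$. If the pair is not good, (10) follows.

*Case 2: $2Lr>\delta n$.* If $r\le2b'$, then (10) holds. Otherwise there are at least $\delta n/(4L)$ sound chords. Greedily choose $\delta n/(64L^2)$ of them so that ends of different chords are at distance at least $2L$ along $F$. Each choice rules out at most $16L$ chords.

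Those chosen chords whose own two ends are closer than $L$ close node-disjoint cycles with $F$. At most $2z'/M$ of these cycles leave $G(M)$, so there are $o(n)$ in all. Discard these chords. If $T$ is small in terms of $L$, at least $m$ remain, and the pair is good. This proves the claim.

By Propositions 3 and 6, $\Pr(s(F)>z')\le\rho/5$. Proposition 8(i) then gives
$$\mathbb E[r;\ s(F)>z'\text{ or }s(F')>z']\le\rho Tn/5.$$
Failure of the two assumptions on $G(D)$ and $G(M)$ contributes $o(n)$ to $\mathbb Er$. By (9) and (10), the remaining pairs that are not good contribute at most $3\rho Tn/5+6$. But $\mathbb Er\ge\rho Tn$ and $r\le n$. So with probability at least $\rho T/6$ the pair is good and both cycles cost at most $z'$.

Finally, let $V$ be the minimum over all frames of
$$\max\{\hat s(F)-z',\ \hat s(F')-z',\ \text{number of weak segments}\}.$$
The family of frames does not depend on the costs, so (5) applies. Since $\Pr(V\le0)\ge\rho T/6$, Chebyshev's inequality gives $V\le o(n)$ whp. ∥

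**4.3. The gain of a circulation.** The $2m$ segments and $m$ chords of a frame form a cubic multigraph on $2m$ nodes. Call its $3m$ edges *links*. Fix a direction on each link $\lambda$, and define
$$w_\lambda=\sum_{(i,j)\text{ along }\lambda}s_{ij}(a_{ij}-a_{ji}).$$
A *circulation* assigns real numbers $f_\lambda$, of either sign, that conserve flow at every node.

**Proposition 10.** *For every $R>0$ there is $L$, depending only on $R$ and the law of the $a_{ij}$, with the following property. Fix $s$ and a frame. Whp over $a$, every set $\mathcal K$ of at least $5m/2$ links that contains no weak segment supports a circulation with*
$$|f_\lambda|\le1,\qquad\sum_{\lambda\in\mathcal K}w_\lambda f_\lambda\ge Rm.$$

*Proof.* The $w_\lambda$ are independent. The differences $a_{ij}-a_{ji}$ are symmetric, and for some $\tau>0$ they have absolute value at least $\tau$ with probability at least $\tau$.

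Consider a segment that is not weak. With probability tending to 1 as $L\to\infty$, at least $\tau L/4$ terms of $w_\lambda$ have absolute value at least $\sigma\tau$. Condition on the absolute values. By the Littlewood–Offord bound of Erdős [6], any given interval of length $R$ then contains $w_\lambda$ with probability at most $C(1+R/(\sigma\tau))/\sqrt{\tau L}$. Choose $L$ so that the unconditional probability is at most $2^{-34}$.

By linear programming duality, the largest value of $\sum w_\lambda f_\lambda$ on $\mathcal K$ is
$$\min_u\sum_{\lambda\in\mathcal K}|w_\lambda-u_{\mathrm{head}(\lambda)}+u_{\mathrm{tail}(\lambda)}|.$$
Suppose this is less than $Rm$. For a minimizing $u$, the integers

$$y_\lambda=\lfloor w_\lambda/R\rfloor-\lfloor u_{\mathrm{head}(\lambda)}/R\rfloor+\lfloor u_{\mathrm{tail}(\lambda)}/R\rfloor \tag{11}$$

satisfy $\sum|y_\lambda|\le m+2|\mathcal K|\le7m$. There are at most $2^{3m}$ choices of $\mathcal K$, and for each at most $2^{3m}\binom{10m}{3m}\le2^{13m}$ choices of $y$.

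Fix $\mathcal K$ and $y$. The chords in $\mathcal K$ form a matching, so they extend to a maximal forest in $\mathcal K$. At least $m/2$ links of $\mathcal K$ lie outside the forest, and all of them are segments. Given the $w_\lambda$ on the forest, (11) determines $\lfloor w_\lambda/R\rfloor$ on each of these segments. The total probability of failure is therefore at most $2^{16m}(2^{-34})^{m/2}=2^{-m}$. ∥

## 5. Bounding the Subproblems

Put $\kappa=T^3$, and represent the edge costs as
$$s=\min\Big(\frac{s^\circ}{1-\kappa},\ \frac t\kappa\Big),$$
where $s^\circ$ and $t$ are independent arrays of exponentials with mean $n$. Apply Proposition 9 to $s^\circ$, and fix the resulting frame as a function of $s^\circ$. The expected number of edges of $F$ with $t_e<\sigma$ is at most $\sigma$. So whp the frame also has $o(n)$ weak segments with respect to $s$.

Let $x^*$ be the average of the four tours obtained by orienting $F$ and $F'$. Then $x^*_{ij}=x^*_{ji}\ge1/4$ on every edge of $F\cup F'$.

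**5.1. A large family of cheap tours.**

**Proposition 11.** *There is an absolute constant $C_3$ with the following property. Fix $0<\theta\le T^{12}$ with $1/\theta$ an even integer. Whp there are a finite probability space, an event $\Omega_0$ in it of probability at least $1/2$, and tours $X(\omega)$, $\omega\in\Omega_0$, such that:*

*(i) each $X(\omega)$ lies in $G(M)$ and costs at most $(1+\varepsilon\bar a)z+C_3T^3n$;*

*(ii) if $\Omega'\subseteq\Omega_0$ has probability at least $\exp(-\theta^3n)$, then $x'=\mathbb E_\omega[X(\omega)\mid\Omega']$ satisfies $\|x'-x^*\|_1\le C\theta n$.*

*Proof.* At each node, pair the edges of $F\setminus F'$ with those of $F'\setminus F$. This splits $F\triangle F'$ into closed alternating trails. Cut each trail with more than $1/\theta$ edges into pieces with between $1/(2\theta)$ and $1/\theta$ edges. Each shorter trail is a single piece. There are at most $4\theta n$ cuts.

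The sample point $\omega$ records the independent fair coins in the following construction.

1. For each piece, toss a coin to choose its edges in $F$ or its edges in $F'$. Add $F\cap F'$. The resulting graph $J(\omega)$ has degree 2 at every node where no cut was made.
2. Delete the edges at the nodes where a cut was made, and the edges with $s^\circ_e>M/2$. Delete one edge from each remaining cycle. Then delete at most $\theta n$ further edges, so that every path has at most $1/\theta$ edges.
3. Orient each path by a new coin. Call the resulting path cover $P(\omega)$.
4. Complete $P(\omega)$ to a tour $X(\omega)$ by Proposition 2(ii), using the weights $t$.

In step 2 there are $O(n/M)$ edges with $s^\circ_e>M/2$, and $o(n)$ cycles by Proposition 1(i) for $s^\circ$. So $O(\theta n)$ edges are deleted, and $P(\omega)$ has at most $22\theta n$ paths. It is independent of $t$, so step 4 succeeds whp. The tour then lies in $G(M)$ and differs from $P(\omega)$ in $O(\theta n)$ arcs.

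Over $\omega$, the variable $\hat s^\circ(J(\omega))$ has mean $(\hat s^\circ(F)+\hat s^\circ(F'))/2$ and variance at most $2nM^2/\theta$. Hence whp
$$s(X(\omega))\le\frac{z+C_2T^3n+o(n)}{1-\kappa}+\frac{C\sqrt\theta\,n}\kappa\le z+CT^3n.$$
The tour is independent of $a$. Over $a$, the difference $c(X)-(1+\varepsilon\bar a)s(X)$ has mean zero and variance at most $nM^2$.

Let $\Omega_0$ be the set of $\omega$ for which step 4 succeeds and (i) holds. We have shown that $\omega\in\Omega_0$ whp, jointly over the costs and $\omega$. By Markov's inequality, whp over the costs $\Omega_0$ has probability at least $1/2$.

For (ii), fix the costs and a vector $y$ with entries $y_{ij}\in[-1,1]$. Put $\bar y_{\{i,j\}}=(y_{ij}+y_{ji})/2$. On $\Omega_0$,
$$y(X(\omega))-yx^*=\Sigma_1+\Sigma_2+O(\theta n),$$
where
$$\Sigma_1=\bar y(J(\omega))-yx^*,\qquad\Sigma_2=y(P(\omega))-\bar y(P(\omega)).$$

Both sums are defined for all $\omega$. The first is a sum of independent centered terms, one for each piece. Given the coins of step 1, the second is a sum of independent centered terms, one for each path. Each term is bounded in absolute value by the length of its piece or path, and the squares of these lengths add up to at most $3n/\theta$. Hoeffding's lemma gives
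$$\mathbb E_\omega\exp(\theta^2(\Sigma_1+\Sigma_2))\le\exp(2\theta^3n).$$
By Jensen's inequality,
$$\theta^2\,\mathbb E_\omega[\Sigma_1+\Sigma_2\mid\Omega']\le2\theta^3n+\log\frac1{\Pr(\Omega')}\le3\theta^3n.$$
Thus $y(x'-x^*)\le C\theta n$ for every such $y$, which is (ii). ∥

**5.2. Proof of the Theorem for exponential costs.** We choose the constants in the following order.

- Take $R=240(A+1+C_1+C_3)/\rho$.
- Take $L$ from Proposition 10.
- Take $\varepsilon_0\le1/64$ so that Proposition 9 applies for all $\varepsilon<\varepsilon_0$.
- Given $\varepsilon$, take $\theta$ sufficiently small in terms of $T$, and put $\gamma=\theta^3/2$.

Assume the conclusions of Propositions 7, 10 and 11, and that there are $o(n)$ cyclic nodes and weak segments. All this holds whp, and the rest of the argument is deterministic.

Let $S_1,\dots,S_p$ cover the tours, with $p\le\exp(\gamma n)$. One of these sets, say $S$, contains $X(\omega)$ for all $\omega$ in an event $\Omega'\subseteq\Omega_0$ of probability at least $1/(2p)\ge\exp(-\theta^3n)$. Let $x'$ be the corresponding mean. It is a convex combination of tours of $S$.

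From the $3m$ links, discard the weak segments, the links containing a cyclic node, and the links containing an edge with $\min(x'_{ij},x'_{ji})<1/8$. By Proposition 11(ii), at most $C\theta n+o(n)\le m/2$ links are discarded. Proposition 10 gives a circulation $f$ on the others. For each arc $(i,j)$ along a remaining link $\lambda$, put

$$x_{ij}=x'_{ij}-f_\lambda/8,\qquad x_{ji}=x'_{ji}+f_\lambda/8, \tag{12}$$

and put $x=x'$ elsewhere.

The vector $x$ is nonnegative, and conservation of $f$ preserves the equations (2). Its support is contained in that of $x'$, so it satisfies (a). Every sum $x_{ij}+x_{ji}$ is unchanged, so it satisfies (b).

To verify (c), take $U\subseteq N$ with $|U|\le k_n$. The vector $x$ vanishes outside $G(M)$. We show that on each component of the subgraph of $G(M)$ induced by $U$, it is a convex combination of systems of disjoint directed paths.

If the component contains a cycle, all its nodes are cyclic. Then $x=x'$ there, and we restrict the tours that make up $x'$.

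Suppose the component is a tree. At a node $i$, the values $x_{ji},x_{ij}$ on its tree edges form a fractional matching between the two roles "in" and "out" and the neighbors $j$. This follows from (2) and from $x_{ij}+x_{ji}\le1$. By integrality of the bipartite matching polytope, these values are the marginals of a random choice of at most one entering and one leaving arc, on different edges. Root the tree and make this choice at the root. At each other node, make it conditionally on the state of the edge to its parent. The result is a random system of directed paths with marginals $x$.

Combine the components independently. Every system of directed paths in $U$ extends to a tour with no further arc inside $U$, by placing cities of $N\setminus U$ between the paths. So on the arcs inside $U$, the vector $x$ agrees with a convex combination of tours. This proves (c).

Finally, by (3), (7) and (12),
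$$\begin{aligned}
B(S)\le cx&=cx'-\frac\varepsilon8\sum_\lambda w_\lambda f_\lambda\\
&\le(1+\varepsilon\bar a)z+\Big(C_3-\frac{R\rho}{240}\Big)T^3n\\
&\le v(TSP)-(A+1)T^3n.
\end{aligned}$$
Dividing the costs by $n$ gives (4). ∥

**5.3. Uniform costs.** The variables $\tilde s_e=n(1-\exp(-s_e/n))$ are uniform on $[0,n]$, and
$$(1-M/n)\hat s_e\le\tilde s_e\le s_e.$$
The constraints defining $B(S)$ do not involve the costs, so replacing $s$ by $\tilde s$ cannot increase any $B(S)$. By Proposition 3, whp it decreases $v(TSP)$ by $o(n)$. This proves (4) for uniform costs and completes the proof of the Theorem. The same comparison shows that in both models, whp every path cover with $o(n)$ paths costs at least $v(TSP)-o(n)$. ∥

## 6. Branching Rules

We return to the scale of section 1. The Theorem applies directly to any branching rule whose successors together retain all tours of their parent, provided a subproblem $S$ is fathomed only by a bound at most $B(S)$. The nonempty terminal subproblems then cover the tours, and each has $B(S)\ge v(TSP)$.

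The bounding procedures of [2] give bounds of this kind. Their subtour and articulation point inequalities are symmetric, and their cutset inequalities are equivalent to subtour inequalities under (2). The algorithm also discards tours in two other ways.

- *Reduced cost fixing* sets $x_{ij}=0$ when the relaxation with $x_{ij}=1$ has value at least that of the best known tour.
- A *disjunction from a conditional bound* uses arc sets $Q_1,\dots,Q_q$ such that the relaxation with all constraints $x(Q_h)\ge1$ has value at least that of the best known tour. It creates the successors $x(Q_h)=0$.

The implementation in [2, section 5.3] limits $q$ in terms of the shortest subtour of the current AP solution. We allow $q$ up to twice the length of that subtour.

**Proposition 12.** *Let $\varepsilon$ and $\gamma$ be as in the Theorem. Consider a search whose subproblems are defined by fixing arcs, and whose bounds follow linearly from (2) and (a)–(c). It may use any branching that retains all tours, reduced cost fixing, and disjunctions from conditional bounds subject to the above limit on $q$. Whp every such search needs at least $\exp(\gamma n/2)$ nodes to prove optimality.*

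*Proof.* We turn the search tree into a cover of the tours by sets $S$ with $B(S)\ge v(TSP)-o(1)$, ignoring empty sets.

Suppose all subtours of the AP solution at a node have at least $n/\log^2n$ arcs. Then there are at most $\log^2n$ of them, and deleting an arc from each gives a path cover with $o(n)$ paths. So whp the AP value at every such node is at least $v(TSP)-o(1)$. Put the tours of that node in the cover as one set, and ignore its descendants. Treat a fathomed node in the same way.

At any node, reduced cost fixing discards at most $n^2$ sets of tours. Each set $S'$ consists of the current tours that contain one specified arc. Conditions (2) and (a) force that arc to 1, so $B(S')\ge v(TSP)$.

The tours discarded by a conditional bound meet every $Q_h$. Cover them by at most $n^{2q}$ sets, one for each choice of an arc from every $Q_h$. Again each set has $B(S')\ge v(TSP)$. At the nodes still in question $q\le2n/\log^2n$, so $n^{2q}=\exp(o(n))$.

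Each node thus contributes $\exp(o(n))$ sets, while the Theorem requires more than $\exp(\gamma n)$ in all. ∥

## 7. The Remaining Cases

The exponent in the Theorem has the right order in $n$, and $\gamma$ must tend to 0 with $\varepsilon$. To see this, put all tours with $s(X)>(1+\varepsilon)\min_Fs(F)$ in one set. A single symmetric inequality gives it a bound of at least $v(TSP)$. Put every other tour in a set of its own. By Proposition 6 with $T=\varepsilon^{1/3}$, this cover has at most $\exp(C\varepsilon^{2/3}n)$ members with probability at least $1/2$.

Our proof gives very small values of $\varepsilon_0$ and $\gamma$, and so makes no numerical prediction for practical sizes. It does not treat large $\varepsilon$, asymmetric inequalities on more than $k_n$ cities, or conditional bounds with an unrestricted number of terms. Nor does it exclude a polynomial algorithm of a different kind. It does show that a linear relaxation which is asymptotically exact on these costs must use asymmetric inequalities involving an unbounded number of cities. We do not know whether a tractable family of that kind exists.
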